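# Sharp Entrywise Learning from Sparse and Irregular Response Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Rasch model describes the binary responses of $n$ people to $m$ items. When each response is observed with probability $p$, Nguyen and Zhang (2023) showed that their spectral algorithm has entrywise error $O(\sqrt{\log m/(np)})$. Their theorem needs bounded parameters, $np^2\gtrsim\log m$ and $mp\gtrsim\log n$. We strengthen it in two ways.

First, the same algorithm has error $O(\sqrt{\log m/\nu})$ under the single sampling condition $\nu:=np\min\{1,mp\}\gtrsim\log m$.

Second, we let the algorithm's random walk reverse every comparison it uses. The resulting estimator has finite-sample Gaussian tails, with variance within a factor $1+\epsilon$ of the conditional Cramér–Rao bound. This holds for any design and any real parameters, provided that bound is small against a logarithm. As a consequence, we determine the minimax entrywise error with its exact constant when $mp\to\infty$ and $np/\log m\to\infty$.

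## 1 INTRODUCTION

Item response theory uses people's answers to calibrate the questions they were asked. In its basic model (Rasch, 1960), person $l$ has ability $\theta_l^*$, item $i$ has difficulty $\beta_i^*$, and the responses are independent with

$$\mu_{li}:=\Pr(X_{li}=1)=\frac1{1+e^{\beta_i^*-\theta_l^*}}.$$

Nguyen and Zhang (2022) estimate $\beta^*$ from the stationary distribution of a Markov chain on the items. Theorem 3.1 of Nguyen and Zhang (2023) bounds the largest error of this estimate. That theorem and its successors leave two directions open.

**Sparse Data.** The conditions $np^2\gtrsim\log m$ and $mp\gtrsim\log n$ ask that every two items share many respondents and that everyone answer many items. Large item banks satisfy neither. Yang and Ma (2024, 2026) reach sparser data with other estimators, but pay extra logarithms in the sample size or in the error.

**The Exact Error.** These bounds all hold up to constants that grow exponentially with the range of the parameters, and they assume uniform sampling. They do not say how accurately a given test, taken by a given population, can be calibrated.

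**Our Contributions.**

- In Section 3, we prove the entrywise bound for the unmodified spectral algorithm under the sole condition that the bound be less than a small constant. We also show that its logarithm is necessary.
- In Section 4, we introduce the swap spectral algorithm and prove our main result, Theorem 4.2. It covers arbitrary designs and unbounded parameters, and it attains the exact minimax constant. We also give designs on which the new algorithm is consistent and the original one is not.

All proofs are in the appendices.

## 2 PROBLEM SETUP & THE SPECTRAL ALGORITHM

Let $m\ge2$ and $\mathbf 1^\top\beta^*=0$. The *design* $A\in\{0,1\}^{n\times m}$ records which responses are observed, and we set $X_{li}=0$ when $A_{li}=0$. Write

$$r_l=\sum_iX_{li},\qquad s_i=\sum_lX_{li},\qquad w_{li}=\mu_{li}(1-\mu_{li}).$$

Under *uniform sampling*, the $A_{li}$ are independent Bernoulli($p$) variables. Then $\nu=np\min\{1,mp\}$ is, up to a constant, the expected number of people who answer a given item and at least one other.

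For $b>0$, let $\mathcal P_b$ be the set of parameters with $|\theta_l^*-\beta_i^*|\le b$ for all $l,i$. Put $w_b=e^b/(1+e^b)^2$.

**The Spectral Algorithm.** The pairwise differential measurements are

$$Y_{ij}=\sum_lA_{li}A_{lj}X_{li}(1-X_{lj}).$$

Consider the chain that moves from $i$ to $j\ne i$ with probability $Y_{ij}/(nm)$. The algorithm computes its stationary distribution $\pi$ and returns $\hat\beta_i=\log\pi_i-\frac1m\sum_j\log\pi_j$. The choice of normalizer does not affect $\pi$.

## 3 THE SPECTRAL ALGORITHM ON SPARSE DATA

### 3.1 Entrywise Error Bound

**Theorem 3.1.** *Consider uniform sampling with parameters in $\mathcal P_b$, and let $\delta\in(0,1)$. There are constants $C_1,C_2$, depending only on $b$, such that if $\nu\ge C_1\log(m/\delta)$, then with probability at least $1-\delta$ the stationary distribution is unique and*

$$\|\hat\beta-\beta^*\|_\infty\le C_2\sqrt{\frac{\log(m/\delta)}{\nu}}.$$

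Taking $\delta=m^{-10}$ recovers the theorem of Nguyen and Zhang (2023), whose conditions imply $\nu\asymp np\gtrsim\log m$. The table compares the known guarantees for fixed $b$.

| Estimator | Conditions | Error |
|---|---|---|
| Spectral (Nguyen and Zhang, 2023) | $np^2\gtrsim\log m$, $mp\gtrsim\log n$ | $\sqrt{\log m/(np)}$ |
| Random-pairing MLE (Yang and Ma, 2024) | $mp\ge2$, $np\gtrsim\log^3n$, $m\le n^{O(1)}$ | $\sqrt{\log n/(np)}$ |
| Random-pairing Rank Centrality (Yang and Ma, 2026) | $mp\ge2$, $np\gtrsim\log n$, $m\le n^{100}$ | $\sqrt{\log^3m/(np)}$ |
| Spectral (Theorem 3.1) | $\nu\gtrsim\log m$ | $\sqrt{\log m/\nu}$ |

Joint maximum likelihood is also uniformly consistent on sparse data when $n\asymp m$ (Peng et al., 2025). Random pairing was introduced to remove the dependence among the $Y_{ij}$. Theorem 3.1 shows that this dependence does not harm the rate. Its proof adapts the leave-one-out method of Chen, Fan, Ma and Wang (2019).

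### 3.2 Top-$K$ Recovery

Let $\Delta_K$ be the gap between the $K$-th and $(K+1)$-th largest item parameters. An entrywise error below $\Delta_K/2$ identifies the top $K$ items. Since $\Delta_K\le2b$, Theorem 3.1 gives the following.

**Corollary 3.2.** *Under uniform sampling on $\mathcal P_b$, the spectral algorithm recovers the top $K$ items with probability at least $1-\delta$ whenever $\nu\ge C(b)\log(m/\delta)/\Delta_K^2$.*

For $mp\ge1$, this matches the top-$K$ lower bound of Nguyen and Zhang (2023) with no further condition on $p$.

### 3.3 Lower Bound

The estimation lower bound of Nguyen and Zhang (2023) has order $1/\sqrt{np}$. We supply the missing logarithm and a constant. Define

$$t_*=\sqrt{\frac{2\log m}{np\,w_b}}.$$

**Theorem 3.3.** *Fix $b>0$ and $\epsilon\in(0,1)$. Under uniform sampling, if $m\to\infty$ and $np/\log m\to\infty$, then*

$$\inf_{\check\beta}\ \sup_{\mathcal P_b}\ \Pr\big(\|\check\beta-\beta^*\|_\infty\ge(1-\epsilon)t_*\big)\to1,$$

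*where the infimum is over all estimators.*

## 4 THE SWAP SPECTRAL ALGORITHM

### 4.1 Reversing the Comparisons

The spectral walk moves from $i$ to $j$ by finding a person who got $i$ right and $j$ wrong. We add one instruction: after the move, exchange those two responses.

> **Algorithm 1: The Swap Spectral Algorithm**
>
> **Input:** Design $A$ and responses $X$.
>
> 1. Start at item $1$ with a working copy $X'=X$.
> 2. From item $i$, draw a person $l$ and an item $j$ uniformly. If $A_{li}A_{lj}X'_{li}(1-X'_{lj})=1$, exchange $X'_{li}$ with $X'_{lj}$ and move to $j$. Otherwise stay.
> 3. Let $\tilde\pi_a$ be the long-run fraction of time spent at item $a$.
>
> **Output:** $\tilde\beta_a=\log\tilde\pi_a-\frac1m\sum_j\log\tilde\pi_j$, or $\tilde\beta=0$ if some $\tilde\pi_j=0$.

Let $N_a$ be the number of binary matrices supported on $A$ with row sums $r$ and column sums $s-e_1+e_a$.

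**Proposition 4.1.** *If every $N_a$ is positive, then $\tilde\pi_a=N_a/\sum_jN_j$.*

Counting matrices with fixed margins goes back to Rasch (1960), and walks on such matrices are used for exact tests (Besag and Clifford, 1989). Our walk carries a moving defect, as in the worm algorithm of Prokof'ev and Svistunov (2001).

### 4.2 Entrywise Error Bound for Arbitrary Designs

Fix any design in which the items are connected through common respondents. Define

$$J=\sum_l\mathbb E\operatorname{Cov}(X_l\mid r_l).$$

This is the Fisher information of the conditional likelihood of Andersen (1973). It is a graph Laplacian whose kernel consists of the constant vectors (see Lemmas B.1 and B.3). With $J^+$ its pseudoinverse, put

$$R_{ij}=(e_i-e_j)^\top J^+(e_i-e_j),\quad R=\max_{i,j}R_{ij},\quad V=\max_iJ^+_{ii},\quad D=m+\operatorname{tr}J.$$

The quantities $R_{ij}$ and $J^+_{ii}$ are the conditional Cramér–Rao bounds for $\beta_i^*-\beta_j^*$ and $\beta_i^*$. The triangle inequality gives $V\le R\le4V$. Also $D\le m(n+1)$.

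**Theorem 4.2.** *For every $\epsilon\in(0,1)$ there is $c>0$, depending only on $\epsilon$, with the following property. Take any connected design, any real parameters $\theta^*,\beta^*$ and any $\delta\in(0,1)$ such that*

$$R\log(D/\delta)\le c.$$

*(a) With probability at least $1-\delta$,*

$$\|\tilde\beta-\beta^*\|_\infty\le(1+\epsilon)\sqrt{2V\log(6m/\delta)}.$$

*(b) For each pair $i\ne j$, with probability at least $1-\delta$,*

$$|(\tilde\beta_i-\tilde\beta_j)-(\beta_i^*-\beta_j^*)|\le(1+\epsilon)\sqrt{2R_{ij}\log(7/\delta)}.$$

The theorem has no separate assumption on test lengths, degrees, spectral gaps or parameter ranges.

The closest results concern the Bradley–Terry–Luce model, where $R_{ij}$ is an effective resistance (Hendrickx et al., 2019). On general graphs, the bound of Chen (2023) has a range factor and needs a condition on second-order terms. The bound of Han, Luo and Xu (2026) assumes a bounded range and includes a spectral-gap term. Sharp constants for ranking on Erdős–Rényi graphs are due to Chen, Gao and Zhang (2022). The Rasch model adds two difficulties: a person who answers few items has an ability that cannot be estimated, and a person who answers many produces dependent comparisons.

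**Computation.** Jerrum, Sinclair and Vigoda (2004) give a fully polynomial randomized approximation scheme for the number of subgraphs of any bipartite graph with prescribed degrees. Each $N_a$ is such a number. Since $J\preceq(n/4)I$, both $V$ and $R_{ij}$ are at least $2/n$, so relative accuracy $\epsilon/(10\sqrt n)$ suffices. A randomized polynomial-time estimator therefore satisfies Theorem 4.2 with factor $1+2\epsilon$ and failure probability $2\delta$.

### 4.3 Optimality

Let $\kappa_1=\exp(\max_{i,j}|\beta_i^*-\beta_j^*|)$ and $\kappa_2=\exp(\max_{l,i}|\theta_l^*-\beta_i^*|)$.

**Corollary 4.3.** *Consider uniform sampling.*

*(a) There is an absolute constant $C$ such that if $\nu\ge C\kappa_1\kappa_2\log(m\kappa_1\kappa_2/\delta)$, then with probability at least $1-\delta$,*

$$\|\tilde\beta-\beta^*\|_\infty\le C\sqrt{\kappa_1\kappa_2\log(m/\delta)/\nu}.$$

*(b) Fix $b,\epsilon>0$. If $mp\to\infty$ and $np/\log m\to\infty$, then*

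$$\sup_{\mathcal P_b}\Pr\big(\|\tilde\beta-\beta^*\|_\infty>(1+\epsilon)t_*\big)\to0.$$

By part (b) and Theorem 3.3, **the minimax entrywise error in this regime is $(1+o(1))t_*$**. Part (a) improves the factor $\kappa_1\sqrt{\kappa_2}$ in both bounds of Yang and Ma to $\sqrt{\kappa_1\kappa_2}$.

There is also a lower bound at every instance. For a person with at least one response, let

$$\chi_l=\frac{\max_{i,j}(\mu_{li}-\mu_{lj})^2}{\sum_iw_{li}},$$

where $i,j$ range over the items that person answers. Let $\chi=\max_l\chi_l$.

**Theorem 4.4.** *Fix a connected design, parameters $(\theta^*,\beta^*)$, items $i\ne j$ and $z>0$. Put $t=z\sqrt{R_{ij}/(1+\chi)}$. There are two parameter points within entrywise distance $t$ of $(\theta^*,\beta^*)$ with the following property. Every estimator of $\beta_i-\beta_j$ errs by at least $t$, at one of the two points, with probability at least $\frac12\exp(-z-e^tz^2/2)$.*

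Thus the constant in Theorem 4.2(b) is optimal up to $\sqrt{1+\chi}$. By Lemma B.1, this factor tends to one when $\min_l\sum_iA_{li}w_{li}\to\infty$. It stays bounded, whatever the abilities, when the items answered by each person span a bounded range.

Finally, the swap cannot be omitted.

**Proposition 4.5.** *There are designs indexed by $\ell\to\infty$, with all parameters in $[-1,1]$, on which, with probability tending to one,*

$$\|\tilde\beta-\beta^*\|_\infty=O\big(\sqrt{\log\ell/\ell}\big)\qquad\text{and}\qquad\|\hat\beta-\beta^*\|_\infty\ge c>0.$$

## 5 CONCLUSION

The spectral algorithm keeps its entrywise guarantee on sparse data. Reversing the comparisons along its walk extends the guarantee to arbitrary designs and parameters, and yields the minimax constant.

Three points are not settled here. We do not claim that the rate is optimal when $mp\to0$. For short tests, our upper and lower constants differ by $\sqrt{1+\chi}$. We also prove no mixing bound for the swap walk, so our polynomial running time relies on a counting scheme that is slow in practice.

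## A Proofs for the Spectral Algorithm

### A.1 Preliminaries

**Lemma A.1** (Tropp, 2011, Theorem 1.2; Tropp, 2012, Theorem 6.2). *Let $(Z_t)$ be a finite sequence of random symmetric $k\times k$ matrices.*

*(a) Suppose they are martingale differences, with $\|Z_t\|\le\varrho$ and $\|\sum_t\mathbb E_{t-1}Z_t^2\|\le\varsigma^2$ almost surely. Then*

$$\Pr\Big(\max_T\Big\|\sum_{t\le T}Z_t\Big\|\ge y\Big)\le2k\exp\Big(-\frac{y^2}{2\varsigma^2+2\varrho y}\Big).$$

*(b) Suppose they are independent and centered, with $\|\mathbb EZ_t^q\|\le\frac{q!}2\varrho^{q-2}\varsigma_t^2$ for all integers $q\ge2$. Then $\|\sum_tZ_t\|$ obeys the same tail bound with $\varsigma^2=\sum_t\varsigma_t^2$.*

In this appendix, constants depend only on $b$. Set

$$d=nmp^2,\qquad h=1+mp,\qquad\gamma=\sqrt{\log(m/\delta)/\nu},\qquad k_{la}=\sum_{j\ne a}A_{lj}.$$

Then $h\log(m/\delta)\le2\gamma^2d$, and a large $C_1$ makes $\gamma$ as small as we need.

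Let $F_{ij}=e^{\beta_i^*}Y_{ij}$, $\bar F=\mathbb EF$ and $E=F-\bar F$. Because

$$e^{\beta_i^*}\mu_{li}(1-\mu_{lj})=e^{\theta_l^*}(1-\mu_{li})(1-\mu_{lj}),$$

the matrix $\bar F$ is symmetric. Its off-diagonal entries have order $d/m$.

**Lemma A.2.** *With probability at least $1-\delta/2$, every item $a$ has $\sum_lA_{la}\le2np$, and each of the quantities*

$$\|E\|,\qquad\|E\mathbf 1\|_\infty,\qquad\|E^\top\mathbf 1\|_\infty,\qquad\max_a\sum_lA_{la}k_{la}\mathbf 1\{k_{la}>h/\gamma\}$$

*is at most $C\gamma d$.*

*Proof.* The first claim follows from Chernoff's bound and $np\ge\nu$. Next, $\mathbb Ee^{k_{la}/h}-1\le e^{2mp/h}-1\le7mp/h$. Hence

$$\mathbb Ek_{la}^q\le7\,q!\,mp\,h^{q-1}\qquad(q\ge1).\tag{1}$$

Let $F_l$ be the contribution of person $l$ to $F$, and let $Z_l=\begin{pmatrix}0&F_l\\F_l^\top&0\end{pmatrix}$. This matrix has nonnegative entries. A row indexed by item $a$ has sum at most $CA_{la}k_{la}$, and every row has sum at most $C(k_{la}+1)$. The row sums of $\mathbb EZ_l$ are at most $Cmp^2\le Ch$.

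The absolute sum of a row of $\mathbb E(Z_l-\mathbb EZ_l)^q$ indexed by $a$ is therefore at most

$$C^q\,\mathbb E\big[(A_{la}k_{la}+mp^2)(k_{la}+h)^{q-1}\big]\le(C')^qq!\,mp^2h^{q-1}.$$

This bounds the operator norm as well. Lemma A.1(b), with $\varsigma^2\asymp dh$ and $\varrho\asymp h$, gives

$$\|E\|\le C\big(\sqrt{dh\log(m/\delta)}+h\log(m/\delta)\big)\le C'\gamma d.$$

The other three quantities involve scalar sums of independent terms lying in $[0,CA_{la}k_{la}]$. By (1) and Lemma A.1(b), each sum is within $C\gamma d$ of its mean. The last sum has mean at most $np(\gamma/h)\mathbb Ek_{la}^2\le14\gamma d$. A union bound over $O(m)$ events finishes the proof. ∎

### A.2 Proof of Theorem 3.1

Let $H=\operatorname{diag}(F\mathbf 1)-F^\top$. A distribution $\pi$ is stationary exactly when $u_i\propto\pi_ie^{-\beta_i^*}$ solves $Hu=0$. Normalize such a solution as $u=\mathbf 1+y$ with $y\perp\mathbf 1$.

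Define $H^a$ and $u^a=\mathbf 1+y^a$ in the same way, after replacing row $a$ and column $a$ of $F$ by those of $\bar F$. If there are several solutions, choose one by a fixed rule. Then $y^a$ does not depend on the data for item $a$.

Work on the event of Lemma A.2. The matrix $\bar H=\mathbb EH$ is a Laplacian with spectral gap at least $cd$. Both $H$ and $H^a$ lie within $C\gamma d$ of it in operator norm. So for $x\perp\mathbf 1$,

$$\|Hx\|_2\ge\tfrac c2d\|x\|_2,\qquad\|H^ax\|_2\ge\tfrac c2d\|x\|_2.\tag{2}$$

This proves uniqueness. Since $Hy=-(H-\bar H)\mathbf 1$, and likewise for $y^a$, it also gives

$$\|y\|_2,\ \|y^a\|_2\le C\gamma\sqrt m.\tag{3}$$

Next, $H^a(y-y^a)=(H^a-H)u$. Coordinate $j\ne a$ of this vector is $E_{aj}u_a-E_{ja}u_j$. Coordinate $a$ is $(\bar Hy)_a$. Its norm is thus at most $C\gamma d\|u\|_\infty+Cd\|y\|_\infty$. By (2),

$$\|y-y^a\|_2+\|y^a\|_\infty\le C(\gamma+\|y\|_\infty).\tag{4}$$

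Row $a$ of $Hu=0$ reads

$$(F\mathbf 1)_a\,y_a=-(H\mathbf 1)_a+\sum_j(\bar F_{ja}+E_{ja})(y_j-y_j^a)+\sum_jF_{ja}y_j^a.\tag{5}$$

Here $(F\mathbf 1)_a\ge cd$ and $|(H\mathbf 1)_a|\le C\gamma d$. Use (3) for the part involving $\bar F$ and (4) for the part involving $E$. The middle sum is then at most $C\gamma d(1+\|y\|_\infty)$ in absolute value.

The last sum is at most $C\sum_lA_{la}g_l$ in absolute value, where

$$g_l=\sum_{j\ne a}A_{lj}|y_j^a|\le k_{la}\|y^a\|_\infty.$$

By Lemma A.2, people with $k_{la}>h/\gamma$ contribute at most $C\gamma d\|y^a\|_\infty$ to $\sum_lA_{la}g_l$. For the other people, condition on all data outside item $a$ and apply Bernstein's inequality. With probability at least $1-\delta/(2m)$, they contribute at most

$$2p\sum_lg_l+C(h/\gamma)\|y^a\|_\infty\log(m/\delta).$$

On the event of Lemma A.2, this is at most $4np^2\|y^a\|_1+C\gamma d\|y^a\|_\infty$. By (3) and (4), it is at most $C\gamma d(1+\|y\|_\infty)$.

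Take a union bound over $a$ in (5). With probability at least $1-\delta$, we get $\|y\|_\infty\le C\gamma(1+\|y\|_\infty)$, and hence $\|y\|_\infty\le2C\gamma\le\frac12$. The vector $\hat\beta-\beta^*$ is the centered version of $(\log(1+y_i))_i$, so its entries are at most $4\|y\|_\infty$ in absolute value. ∎

## B Proofs for the Swap Spectral Algorithm

Let $\Sigma_a=(r,s-e_a)$, and let $P_a$ be its probability mass function. The probability of a response matrix is proportional to $\exp(\theta^{*\top}r-\beta^{*\top}s)$. Therefore

$$\frac{N_a}{N_1}=e^{\beta_a^*-\beta_1^*}\rho_a,\qquad\rho_a:=\frac{P_a(\Sigma_1)}{P_1(\Sigma_1)}.\tag{6}$$

So the estimation error is exactly a log-likelihood ratio between shifted versions of the margins. To bound it, we cut the data into small independent blocks and use swaps inside the blocks to transport one shift into another. These constructions depend on the true parameters, but they appear only in the analysis.

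### B.1 Preliminaries

A *block* $B$ is a nonempty set of observed responses of one person. Within a block we drop the person index. Let $r_B$ be its total, and set

$$\sigma_B^2=\sum_{i\in B}w_i,\qquad J_B=\mathbb E\operatorname{Cov}(X_B\mid r_B),\qquad\bar v=\sigma_B^{-2}\sum_{i\in B}w_iv_i.$$

All block matrices are padded with zeros to size $m\times m$. Following Hájek (1964), we compare $J_B$ with the Laplacian $\bar J_B$ defined by

$$v^\top\bar J_Bv=\min_c\sum_{i\in B}w_i(v_i-c)^2=\sum_{i\in B}w_i(v_i-\bar v)^2=\sigma_B^{-2}\sum_{i<j}w_iw_j(v_i-v_j)^2.$$

**Lemma B.1.** *Let $\chi_B=\sigma_B^{-2}\max_{i,j\in B}(\mu_i-\mu_j)^2$. Then*

$$J_B\preceq\bar J_B\preceq(1+\chi_B)J_B.$$

*Moreover $\chi_B\le\sigma_B^{-2}$ and $1+\chi_B\le e^\Gamma$, where $\Gamma=\max_{i,j\in B}|\beta_i^*-\beta_j^*|$.*

*Proof.* For every $c$, we have $v^\top J_Bv\le\operatorname{Var}(v^\top X_B-cr_B)$. This gives the first inequality.

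For the second, put $Z_i=X_i-\mu_i$ and $\mathcal E=v^\top\bar J_Bv$. Define

$$U=\sum_{i<j}(v_i-v_j)\big[X_i(1-X_j)(1-\mu_i)\mu_j-X_j(1-X_i)(1-\mu_j)\mu_i\big].$$

Each bracket has mean zero given $X_i+X_j$ and the other responses, so $\mathbb E[U\mid r_B]=0$. Expanding gives

$$U=\sigma_B^2\sum_i(v_i-\bar v)Z_i+\sum_{i<j}(v_i-v_j)(\mu_i-\mu_j)Z_iZ_j.$$

By orthogonality, $\mathbb E[U\,v^\top X_B]=\sigma_B^2\mathcal E$ and $\mathbb EU^2\le(1+\chi_B)\sigma_B^4\mathcal E$. Apply Cauchy–Schwarz to $U$ and $v^\top X_B-\mathbb E[v^\top X_B\mid r_B]$. This yields $\mathcal E\le(1+\chi_B)v^\top J_Bv$.

The bound $\chi_B\le\sigma_B^{-2}$ is immediate. Finally, for $i\ne j$ we have $w_iw_j\le\sigma_B^2/8$ and

$$(\mu_i-\mu_j)^2=4w_iw_j\sinh^2\big((\beta_i^*-\beta_j^*)/2\big).$$

Hence $1+\chi_B\le\cosh^2(\Gamma/2)\le e^\Gamma$. ∎

From now on, fix $\eta\in(0,\frac1{10}]$ and set $\tau=8/\eta$ and $k_0=\lceil16(1+\tau)/\eta\rceil$.

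### B.2 Splitting Long Tests

**Lemma B.2.** *If $R\log D$ is sufficiently small in terms of $\eta$, then there is a deterministic partition of the observed responses into blocks with $\sigma_B^2\le\tau$ such that*

$$(1-2\eta)J\preceq\sum_BJ_B\preceq J.$$

*Proof.* The upper bound holds for every partition. Indeed, conditioning on all block totals leaves less expected variance than conditioning on person totals.

For the lower bound, start with one block per person. While some block has $\sigma_B^2>\tau$, split it into $B_+$ and $B_-$ using independent uniform signs $\zeta_i$. Define $z$ by $z^\top v=\sum_{i\in B}\zeta_iw_i(v_i-\bar v)$. Since $w_i\le\frac14$,

$$\mathbb Ezz^\top\preceq\tfrac14\bar J_B,\qquad\mathbb Ez^\top J^+z\le\tfrac14R\sigma_B^2,\qquad\mathbb E(\sigma_{B_+}^2-\sigma_{B_-}^2)^2\le\tfrac14\sigma_B^2.$$

By Markov's inequality, with probability at least $\frac12$ we have both $z^\top J^+z\le R\sigma_B^2$ and $\sigma_{B_\pm}^2\in[\frac14,\frac34]\sigma_B^2$. Draw the signs conditionally on this event. Both parts are nonempty, so the process terminates.

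The between-group variance formula shows that the loss from this split is

$$\Delta_B:=\bar J_B-\bar J_{B_+}-\bar J_{B_-}=\tfrac14(\sigma_{B_+}^{-2}+\sigma_{B_-}^{-2})zz^\top\preceq\frac4{3\sigma_B^2}zz^\top.$$

Thus $0\preceq\Delta_B\preceq2RJ$. Given the earlier splits, the mean of $\Delta_B$ is at most $\frac2{3\sigma_B^2}\bar J_B$.

The split blocks containing a given response are nested. Their values of $\sigma_B^2$ exceed $\tau$, and each is at most $\frac34$ of the previous one. So $\sum\sigma_B^{-2}\le4/\tau$ over these blocks. Bound each $v^\top\bar J_Bv$ by centering at the weighted mean over all of that person's items. For every outcome, the conditional means then sum to at most

$$\frac8{3\tau}\sum_{l\text{ split}}\bar J_l\preceq\frac8{3\tau}\Big(1+\frac1\tau\Big)J\preceq\frac\eta2J.$$

Apply Lemma A.1(a) to the matrices $(J^+)^{1/2}\Delta_B(J^+)^{1/2}$, centered at their conditional means, with $\varrho=2R$ and $\varsigma^2=R\eta$. It shows that $\sum\Delta_B\preceq\eta J$ fails with probability at most $2me^{-\eta/(16R)}<1$. Fix an outcome on which it holds.

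Every final block of a split person has $\sigma_B^2>\tau/4$, so $J_B\succeq(1-\eta)\bar J_B$ by Lemma B.1. Therefore

$$\sum_BJ_B\succeq\sum_{l\text{ unsplit}}J_l+(1-\eta)\Big(\sum_{l\text{ split}}\bar J_l-\eta J\Big)\succeq(1-2\eta)J.\qquad∎$$

### B.3 Weighted Differential Measurements

We now weight the comparisons inside a block so that they keep almost all of its information. The weights come from exchanging coordinates between two copies of the block. This is a standard device for conditioned Bernoulli variables; see, for example, Ruetz and Schnass (2022).

Write $X=X_B$, and let $X'$ be a conditionally independent copy given $r_B$. Let $k$ be the number of coordinates with $X_i=1$ and $X'_i=0$. Equally many have $X_j=0$ and $X'_j=1$. Define

$$c_{ij}(X)=\mathbb E\big[k^{-1}\mathbf 1\{1\le k\le k_0,\ X_i=X_j'=1,\ X_j=X_i'=0\}\mid X\big],$$

$$Q_Bv=\sum_{i,j\in B}c_{ij}(X)(v_i-v_j)e_i,\qquad L_B=\mathbb EQ_B.$$

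Let $X^{ij}$ denote $X$ with coordinates $i$ and $j$ exchanged.

**Lemma B.3.** *Suppose $\sigma_B^2\le\tau$. Then:*

1. *$\sum_{i,j}c_{ij}\le k_0$, and $\Pr(X)c_{ij}(X)=\Pr(X^{ij})c_{ji}(X^{ij})$.*
2. *$L_B$ is a Laplacian, and $v^\top L_Bv=\frac12\mathbb E\sum_{i,j}c_{ij}(v_i-v_j)^2$.*
3. *The variable $\phi(X)=\mathbf 1^\top Q_Bv$ has mean zero and variance at most $v^\top L_Bv$.*
4. *$(1-\eta)J_B\preceq L_B\preceq J_B$. Without the truncation at $k_0$, we have $L_B=J_B$ for every block.*

*Proof.* There are $k^2$ eligible pairs, each of weight $1/k$, which gives the first bound. On the event defining $c_{ij}$, exchange $i$ and $j$ in both copies. This preserves $X+X'$, both totals and $k$, so it preserves the joint probability. This proves (1). It follows that $\mathbb Ec_{ij}=\mathbb Ec_{ji}$, which proves (2).

For (3), let $\Xi=\mathbf 1\{k\le k_0\}\,v^\top(X-X')$. Then $\phi(X)=\mathbb E[\Xi\mid X]$, and antisymmetry gives $\mathbb E[\phi\mid r_B]=0$. By antisymmetry and (1),

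$$\tfrac12\mathbb E\Xi^2=\mathbb E[\phi(X)\,v^\top X]=\tfrac12\mathbb E\sum_{i,j}c_{ij}(v_i-v_j)^2=v^\top L_Bv.\tag{7}$$

Also,

$$2\mathbb E\phi^2=\mathbb E[(\phi(X)-\phi(X'))\Xi]\le(2\mathbb E\phi^2)^{1/2}(\mathbb E\Xi^2)^{1/2}.$$

Together these prove (3).

Since $v^\top J_Bv=\frac12\mathbb E(v^\top(X-X'))^2$, identity (7) gives $L_B\preceq J_B$, with equality in the absence of truncation. Subtract the truncated version of (2) from the untruncated one, and use $(v_i-v_j)^2\le2(v_i-\bar v)^2+2(v_j-\bar v)^2$. This gives

$$v^\top(J_B-L_B)v\le\sum_i(v_i-\bar v)^2\Pr(X_i\ne X_i',\ k>k_0).\tag{8}$$

Call a response *surprising* if it equals $1$ when $\mu_i\le\frac12$, or $0$ when $\mu_i>\frac12$. This has probability at most $2w_i$ and odds at most $4w_i$. Let $f_+$ and $f_-$ count the surprising ones and zeros. Let $O_\pm$ be the corresponding sums of odds, and put $f=f_++f_-$.

The counts $f_\pm$ are independent and satisfy

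$$(a+1)\Pr(f_\pm=a+1)\le O_\pm\Pr(f_\pm=a).$$

Fixing $r_B$ is the same as fixing $f_+-f_-$. Multiply the two inequalities and sum over pairs with a fixed difference to get $\mathbb E[f_+f_-\mid r_B]\le O_+O_-$. Hence

$$\mathbb E[\min(f_+,f_-)\mid r_B]\le\sqrt{O_+O_-}\le2\sigma_B^2.$$

The count for $X'$ is $f'=|f_+-f_-|+2\min(f_+',f_-')$. So $\mathbb E[f'\mid X]\le f+4\sigma_B^2$.

Let $S_i$ be the event that $X_i$ is surprising. We have $2k\le f+f'$, and on $S_i$ the number $f+f'$ is positive and even. Markov's inequality for $(f+f')/2-1$ on $S_i$ gives

$$\Pr(S_i,\ k>k_0)\le k_0^{-1}\mathbb E\big[\mathbf 1_{S_i}(f-1+2\sigma_B^2)\big]\le8w_i\sigma_B^2/k_0.$$

If $X_i\ne X_i'$, then one of the two is surprising. By (8) and Lemma B.1,

$$J_B-L_B\preceq\frac{16\sigma_B^2}{k_0}\bar J_B\preceq\frac{16(1+\sigma_B^2)}{k_0}J_B\preceq\eta J_B.\qquad∎$$

### B.4 Transporting a Shift of the Margins

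The next proposition is the main step. Its proof steers a perturbation almost to zero with an adapted control and pays for this with a martingale. The strategy is modeled on the approximate integration by parts of Hairer and Mattingly (2006).

**Proposition B.4.** *For every $\epsilon\in(0,1)$ there is $c_0>0$ with the following property. Suppose $R\log D\le c_0$, $z\ge0$ and $z^2R\le c_0$. Then for every item $o$ and every $x\perp\mathbf 1$,*

$$\Pr\Big(\Big|\sum_ax_a\frac{P_a(\Sigma_o)}{P_o(\Sigma_o)}\Big|>(1+\epsilon)z\sqrt{x^\top J^+x}\Big)\le3e^{-z^2/2}.$$

*Proof.* We may assume $x^\top J^+x=1$. We may also assume $z\ge1$, since otherwise the bound exceeds one. Set

$$\omega=\frac{1+\eta}{(1-\eta)^2(1-4\eta)},\qquad\lambda=\frac\eta{3k_0\omega R},$$

and choose $\eta$ so that $\omega^2(1+\eta)^2\le1+\epsilon$. The constants $c_1,c_2$ below depend only on $\eta$. We choose $c_0$ last.

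For $y\in\mathbb R^m$, put $y^\circ=y-(\mathbf 1^\top y)e_o$. Define a symmetric matrix $G$ and a seminorm by

$$|y|_G^2=y^\top Gy=(y^\circ)^\top J^+y^\circ.$$

Then $GJG=G$ and $|e_i|_G\le\sqrt R$. Also $\|y^\circ\|_1\le\sqrt{m\operatorname{tr}J}\,|y|_G\le D|y|_G$. Every $v$ satisfies $(v_i-v_j)^2\le R\,v^\top Jv$.

**Step 1: A random order.** Take the $N$ blocks of Lemma B.2. By Lemma B.3,

$$(1-3\eta)J\preceq\sum_BL_B\preceq J,\qquad L_B\preceq k_0RJ.$$

List them as $B_1,\dots,B_N$ in a uniformly random order, independent of the data. Let $\mathcal F_t$ record the first $t$ blocks and their responses. Put $T=\lceil(1-\eta)N\rceil$, and let $\bar L_t$ be the average of $L_{B_t},\dots,L_{B_N}$. Then $\bar L_t=\mathbb E[Q_{B_t}\mid\mathcal F_{t-1}]$.

As in Serfling (1974), these averages form a martingale, with

$$\bar L_{t+1}-\bar L_t=\frac{\bar L_t-L_{B_t}}{N-t}.$$

Let $M_t=N(J^+)^{1/2}\bar L_t(J^+)^{1/2}$. For $t<T$ we have $N-t\ge\eta N$ and $\bar L_t\preceq J/(\eta N)$. So the increments of $M_t$ have norm at most $k_0R/\eta$, and their conditional second moments sum to at most $k_0R\eta^{-3}I$.

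Call step $t$ *active* if $\|M_u-M_1\|\le\eta$ for all $u\le t$. This event is $\mathcal F_{t-1}$-measurable. By Lemma A.1(a),

$$\Pr(\text{step }T\text{ is not active})\le2me^{-c_1/R}.\tag{9}$$

At an active step, $(1-4\eta)J\preceq N\bar L_t\preceq(1+\eta)J$.

**Step 2: The control.** Set $x_0=x$. If step $t$ is active and $u:=|x_{t-1}|_G>0$, define

$$v_t=Gx_{t-1}/u,\qquad\alpha_t=\omega(1-e^{-\lambda u}),\qquad x_t=x_{t-1}-\alpha_tQ_{B_t}v_t.$$

Otherwise set $\alpha_t=0$, $v_t=0$ and $x_t=x_{t-1}$.

We claim that for every bounded function $g$,

$$\mathbb E\sum_a(x_T)_a\,g(\Sigma_a)=\sum_ax_a\,\mathbb Eg(\Sigma_a).\tag{10}$$

To see this, condition on the order and on all responses outside $B_t$. This fixes $\alpha_t$ and $v_t$. The change in $\sum_a(x_t)_ag(\Sigma_a)$ at step $t$ is

$$-\alpha_t\sum_{i,j}c_{ij}(X)(v_i-v_j)\,g(\Sigma_i(X)).$$

Whenever $c_{ij}(X)>0$, we have $\Sigma_i(X)=\Sigma_j(X^{ij})$. By Lemma B.3(1), the terms indexed by $(X,i,j)$ and $(X^{ij},j,i)$ cancel in expectation. This proves (10).

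**Step 3: The residual is small.** Consider an active step with $u>0$. Write $\xi=\alpha_tQ_{B_t}v_t$ and $q=v_t^\top\bar L_tv_t$. Since $v_t^\top Jv_t=1$, we have $1-4\eta\le Nq\le1+\eta$. Lemma B.3 and Cauchy–Schwarz give

$$|\xi|_G\le\alpha_tk_0R,\qquad\mathbb E_{t-1}|\xi|_G^2\le2k_0R\alpha_t^2q,\qquad\mathbb E_{t-1}[x_{t-1}^\top G\xi]=u\alpha_tq.$$

Because $\alpha_t\le\omega\lambda u$, it follows that

$$\mathbb E_{t-1}|x_t|_G^2\le u^2-2u\alpha_tq(1-\eta/3).\tag{11}$$

In particular, $\mathbb E|x_T|_G^2\le1$.

Let $\Delta=|x_t|_G-u$. Then $\Delta\le(|x_t|_G^2-u^2)/(2u)$ and $|\Delta|\le|\xi|_G\le1/\lambda$. By (11) and $\alpha_t\le\omega$,

$$\mathbb E_{t-1}\Delta\le-(1-\eta/3)\alpha_tq,\qquad\lambda\,\mathbb E_{t-1}\Delta^2\le\tfrac23\eta\,\alpha_tq.$$

The inequality $e^y\le1+y+y^2$ for $|y|\le1$ now gives $\mathbb E_{t-1}e^{\lambda\Delta}\le1-\lambda(1-\eta)\alpha_tq$.

Set $\Phi_t=e^{\lambda|x_t|_G}-1$. Since $\alpha_te^{\lambda u}=\omega\Phi_{t-1}$, every active step satisfies

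$$\mathbb E_{t-1}\Phi_t\le\Phi_{t-1}\exp\big(-\lambda\omega(1-\eta)(1-4\eta)/N\big).$$

This is also true when $u=0$. Iterating gives

$$\mathbb E[\Phi_T\mathbf 1\{T\text{ active}\}]\le e^\lambda e^{-(1+\eta)\lambda}=e^{-\eta\lambda}.$$

When $T$ is active, use $|x_T|_G\le\Phi_T/\lambda$. Otherwise use (9) and Cauchy–Schwarz. For small $c_0$ we obtain

$$\mathbb E\|x_T^\circ\|_1\le D\big(\lambda^{-1}e^{-\eta\lambda}+\sqrt{2m}\,e^{-c_1/(2R)}\big)\le e^{-c_2/R}.\tag{12}$$

**Step 4: The total mass has Gaussian tails.** Let

$$W=\mathbf 1^\top x_T=-\sum_{t\le T}\alpha_t\mathbf 1^\top Q_{B_t}v_t.$$

By Lemma B.3, the summands are martingale differences bounded by $\omega k_0\sqrt R$. Their conditional variances sum to at most $\omega^2(1+\eta)$. Hence, for small $c_0$,

$$\mathbb Ee^{\pm zW}\le\exp\Big(\tfrac12z^2\omega^2(1+\eta)e^{z\omega k_0\sqrt R}\Big)\le e^{(1+\epsilon)z^2/2}.$$

By Jensen's inequality, $\bar W=\mathbb E[W\mid\Sigma_o]$ satisfies the same bound. Therefore

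$$\Pr\big(|\bar W|>(1+\epsilon/2)z\big)\le2e^{-z^2/2}.\tag{13}$$

**Step 5: Conclusion.** Substitute $x_T=We_o+x_T^\circ$ into (10). Let $g$ be the sign of $\sum_ax_aP_a/P_o-\bar W$ on the support of $P_o$, and zero elsewhere. Then (12) gives

$$\mathbb E\Big|\sum_ax_a\frac{P_a(\Sigma_o)}{P_o(\Sigma_o)}-\bar W\Big|\le e^{-c_2/R}.$$

This difference exceeds $\epsilon z/2$ with probability at most $(2/\epsilon)e^{-c_2/R}$. For small $c_0$, that is at most $e^{-c_0/(2R)}\le e^{-z^2/2}$. Combining this with (13) completes the proof. ∎

### B.5 Proofs of the Upper Bounds

**Proof of Proposition 4.1.** The walk lives on the pairs $(X',a)$ in which $X'$ is supported on $A$ and has margins $(r,s-e_1+e_a)$. Its transition matrix is symmetric, so it suffices to prove irreducibility.

Orient each observed person–item edge from the item if the response is $1$, and from the person otherwise. A move traverses a path $i\to l\to j$ and reverses it.

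Take two states $(X',a)$ and $(X'',a')$. By comparing degrees, the edges on which they differ, oriented as in $X'$, decompose into a directed path from $a$ to $a'$ and directed cycles. Since every $N_{a'}$ is positive, every item is reachable by a directed path in every state.

The walk can therefore reverse any one directed cycle and change nothing else. It takes a shortest path to the cycle, goes around it, and returns along the now reversed path. Reversing the cycles and then following the path leads from $(X',a)$ to $(X'',a')$. ∎

**Proof of Theorem 4.2.** We use Proposition B.4 with $\epsilon/4$ in place of $\epsilon$. Every $z$ below satisfies $z^2R\le12c$, so the proposition applies when $c$ is small.

(a) Take $z^2=2\log(6m/\delta)$ and $o=1$. Apply the proposition to all vectors $e_a-e_1$ and $e_a-\mathbf 1/m$. With probability at least $1-\delta$, every $a$ satisfies

$$|\rho_a-1|\le2z\sqrt R\le\tfrac12,\qquad\Big|\rho_a-\frac1m\sum_j\rho_j\Big|\le(1+\epsilon/4)z\sqrt V.$$

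In particular, all $N_a$ are positive. By (6), $\tilde\beta-\beta^*$ is the centered version of $(\log\rho_a)_a$. For $\rho\ge\frac12$ we have $0\le\rho-1-\log\rho\le(\rho-1)^2$. Thus

$$\|\tilde\beta-\beta^*\|_\infty\le(1+\epsilon/4)z\sqrt V+4z^2R.$$

Since $R\le4V$, the last term is at most $8\sqrt{12c}\,z\sqrt V$. This proves (a).

(b) Let $\mathcal G$ be the event that $\max_a|\rho_a-1|\le\frac12$. The argument above with $z^2=2\log(21m/\delta)$ gives $\Pr(\mathcal G^c)\le\delta/7$.

Now take $z^2=2\log(7/\delta)$ and $y=(1+\epsilon/4)z\sqrt{R_{ij}}$. Let $\mathcal S$ be the set on which $P_j>0$ and $|P_i/P_j-1|>y$. The proposition with $o=j$ gives $P_j(\mathcal S)\le3\delta/7$. On $\mathcal G$ we have $P_1(\Sigma_1)\le2P_j(\Sigma_1)$, so

$$\Pr(\mathcal G,\ \Sigma_1\in\mathcal S)\le6\delta/7.$$

Outside these two bad events, the error is $|\log(\rho_i/\rho_j)|\le y/(1-y)$. Since $y\le2\sqrt{12c}$, this proves (b). ∎

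**Proof of Corollary 4.3.** Let $k_l=\sum_iA_{li}$. Let $\Pi_l$ be the orthogonal projection onto the zero-sum vectors supported on the items of person $l$, and let $\Pi=I-\mathbf 1\mathbf 1^\top/m$. For any function $\varphi$ with values in $[0,1]$, symmetry gives

$$\mathbb E\sum_l\varphi(k_l)\Pi_l=\bar\nu\,\Pi,\qquad\bar\nu=\frac n{m-1}\mathbb E[\varphi(k_1)(k_1-1)_+].$$

If $\bar\nu\ge\log(m/\delta)$, then Lemma A.1(a) shows that with probability at least $1-\delta/3$,

$$\sum_l\varphi(k_l)\Pi_l\succeq\big(\bar\nu-C\sqrt{\bar\nu\log(m/\delta)}\big)\Pi.\tag{14}$$

Note that $\mathbb E(k_1-1)_+=p\sum_{j=0}^{m-1}(1-(1-p)^j)\asymp m\nu/n$. Since $J_l\preceq\Pi_l/4$, Markov's inequality gives $D\le m+Cm\nu/\delta$ with probability at least $1-\delta/3$. We apply Theorem 4.2 conditionally on $A$, at level $\delta/3$.

(a) We have $w_{li}\ge1/(4\kappa_2)$, so Lemma B.1 gives $J_l\succeq\Pi_l/(4\kappa_1\kappa_2)$. With $\varphi=1$, inequality (14) yields $V\le R\le C\kappa_1\kappa_2/\nu$. The assumption on $\nu$ makes $\kappa_1\kappa_2\log(m\nu/\delta)/\nu$ small, so the theorem applies and gives the claim.

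(b) Lemma B.1 gives $J_l\succeq w_b\varphi(k_l)\Pi_l$ with $\varphi(k)=kw_b/(1+kw_b)$. Here

$$\bar\nu\ge\frac nm\big(mp-1-w_b^{-1}\big)=(1-o(1))np.$$

Take $\delta=1/\log m$. Then $V\le(1+o(1))/(npw_b)$ and $R\log(3D/\delta)\to0$. The claim follows because $\log(18m/\delta)\sim\log m$. ∎

## C Proofs of Lower Bounds

### C.1 Lower Bounds for All Estimators

**Lemma C.1.** *Consider independent Bernoulli variables $X_e$ with means $\mu_e$ and variances $w_e$, each observed independently with probability $p\le1$. Let $\mathbb P_\pm$ be the laws obtained by shifting the logits by $\pm h_e$. If $|h_e|\le t$ and $p\sum_ew_eh_e^2\le z^2$ with $z\ge0$, then*

$$\sum\min(\mathbb P_+,\mathbb P_-)\ge\exp(-z-e^tz^2/2).$$

*Proof.* Let $\mathbb P_0$ be the unshifted law, and let $U=\sum_eA_eh_e(X_e-\mu_e)$. A logit shift of at most $t$ multiplies a Bernoulli variance by at most $e^t$. Taylor's theorem therefore gives

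$$\log(\mathbb P_\pm/\mathbb P_0)\ge-|U|-\tfrac12e^t\sum_eA_ew_eh_e^2.$$

Apply Jensen's inequality under $\mathbb P_0$, and use $\mathbb E_0|U|\le z$. ∎

**Proof of Theorem 3.3.** Let $t=(1-\epsilon/2)t_*$, which tends to zero. Draw independent uniform signs $\zeta_i$ with average $\bar\zeta$, and set

$$\beta_i^*=t(\zeta_i-\bar\zeta),\qquad\theta_l^*=b-t-t\bar\zeta.$$

Then $\theta_l^*-\beta_i^*=b-t-t\zeta_i$, so the parameters eventually lie in $\mathcal P_b$. The pairs consisting of $\zeta_i$ and column $i$ of the data are independent.

Apply Lemma C.1 to one column, with $z^2=npw_be^tt^2$. The Bayes error for $\zeta_i$ is at least $m^{-(1-\epsilon/2)^2-o(1)}$. Hence any rule finds all the signs with probability at most

$$\big(1-m^{-(1-\epsilon/2)^2-o(1)}\big)^m\to0.$$

If the sign of $\check\beta_i$ is not $\zeta_i$, then $|\check\beta_i-\beta_i^*|\ge t(1-|\bar\zeta|)$. Since $\bar\zeta\to0$ in probability, the theorem follows. ∎

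**Proof of Theorem 4.4.** Let $\bar J=\sum_l\bar J_l$ and $\bar R=(e_i-e_j)^\top\bar J^+(e_i-e_j)$. By Lemma B.1, $\bar R\ge R_{ij}/(1+\chi)$.

Put $v=t\bar J^+(e_i-e_j)/\bar R$. Then $\mathbf 1^\top v=0$ and $v_i-v_j=t$. Since $\bar J$ is a connected Laplacian, the maximum principle gives $v_j\le v_a\le v_i$ for all $a$.

Let $u_l$ be the $w_{l\cdot}$-weighted mean of $v$ over the items of person $l$, or zero if there are none. Then $|v_a|$, $|u_l|$ and $|u_l-v_a|$ are all at most $t$, and

$$\sum_{l,a}A_{la}w_{la}(u_l-v_a)^2=v^\top\bar Jv=t^2/\bar R\le z^2.$$

At the two points $(\theta^*\pm u,\beta^*\pm v)$, the values of $\beta_i-\beta_j$ differ by $2t$. So the two error probabilities sum to at least $\sum\min(\mathbb P_+,\mathbb P_-)$. Apply Lemma C.1 with $p=1$. ∎

### C.2 Proof of Proposition 4.5

Take $\ell+1$ hub items in a row. Join each two consecutive hubs $h,h'$ by $\ell^5$ branches $h,i,j,h'$, each with its own items $i$ and $j$. In each branch, one person answers $\{h,i\}$, $\ell$ people answer $\{i,j\}$, and $\ell$ people answer $\{j,h'\}$. All abilities and hub difficulties are $0$. Set $\beta_i^*=1$ and $\beta_j^*=-1$.

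Each person adds a conductance of constant order to $J$. The series and parallel laws give $R=O(1/\ell)$, and $D=O(\ell^7)$. Theorem 4.2 with $\delta=1/\ell$ proves the claim for $\tilde\beta$.

Now consider the original chain. With probability tending to one, $Y_{ij},Y_{ji},Y_{jh'},Y_{h'j}$ are positive in every branch. The two equations for the hitting probabilities inside a branch show that it carries the walk from $h$ to $h'$, and from $h'$ to $h$, at rates proportional to

$$f=Y_{hi},\qquad f'=\frac{Y_{h'j}Y_{ji}Y_{ih}}{Y_{ji}+Y_{jh'}+Y_{ij}Y_{jh'}}.$$

Here we used $Y_{hi}+Y_{ih}\le1$. Define $f$ and $f'$ by these formulas on the whole sample space, reading any fraction with numerator zero as zero. The chain watched on the hubs is a birth–death chain. So $\pi_h\sum f=\pi_{h'}\sum f'$, with sums over the branches between $h$ and $h'$.

For any adjacent items $x,y$, exchanging the two responses of one person gives

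$$e^{\beta_x^*}\mathbb E[Y_{xy}\,\varphi(Y_{xy},Y_{yx})]=e^{\beta_y^*}\mathbb E[Y_{yx}\,\varphi(Y_{xy}+1,Y_{yx}-1)]$$

for every function $\varphi$. Applying this on the three edges of a branch yields

$$\mathbb Ef'=\mathbb Ef\cdot\mathbb E\,\frac{Y_{ij}Y_{jh'}}{Y_{ij}Y_{jh'}+Y_{ji}-Y_{ij}+1}.$$

The fraction never exceeds $\ell^2$. Outside an event of probability $e^{-c\ell}$, we have $Y_{ji}-Y_{ij}\ge c\ell$, and the fraction is then at most $1/(1+c/\ell)$. So for large $\ell$,

$$\mathbb Ef'\le(1-c'/\ell)\,\mathbb Ef,$$

where $\mathbb Ef$ is a positive constant.

The branches are independent, and $0\le f,f'\le\ell$. By Hoeffding's inequality and a union bound, with probability at least $1-O(\ell e^{-c''\ell})$, all consecutive hubs satisfy

$$\sum f>0,\qquad\sum f'\le\Big(1-\frac{c'}{2\ell}\Big)\sum f.$$

The stationary mass of the first hub is then at most $e^{-c'/2}$ times that of the last. These two hubs have equal difficulty, so $\|\hat\beta-\beta^*\|_\infty\ge c'/4$, where a zero stationary mass counts as infinite error. ∎
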